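# Rounds Versus Particles in Regularized Game-Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-parallel tree search improves a prior policy using $M$ sequential rounds of $N$ particles each. We determine the worst-case exchange rate between these resources for KL-regularized policy improvement at inverse temperature $\beta$, in two-action zero-sum games of depth $H$ with payoffs in $[0,1]$. As $\beta\to\infty$, estimating the regularized value to accuracy $1/\beta$ takes
$$M\ln N=e^{(1/2+o(1))\beta}.$$
The lower bound covers every algorithm, even one given the exact value function of the prior, provided $H$ is superpolynomial in $\beta+\ln N$ or at least $\beta e^{\beta/2}$. The upper bound is attained by a staged importance sampler. It matches for large batches, $\beta(\beta+\ln H)\ll\ln N\le e^{\beta/2}$, when $\ln\ln H=o(\beta)$. Without an opponent, $O(\beta)$ rounds suffice with $\ln N=O(\beta^2(\beta+\ln H))$.

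## 1 Introduction

Monte Carlo Tree Search (MCTS) turns a prior policy into a better one by looking ahead in a model. Its selection rules track a regularized improvement of the prior [1], and GumbelMCTS [2] uses such a policy directly, reweighting the prior by $e^{\beta q}$ for action values $q$. Oren et al. [3] introduced Particle MCTS (PMCTS), which samples $N$ independent trajectories in each of $M$ iterations. They prove that more particles evaluate a fixed iteration's policy more accurately, and they observe that playing strength grows with $N$. This leaves open how much policy improvement parallel compute can buy, and how much must be paid for in sequential time.

The question is difficult for two reasons. (I) A lower bound must cover every way of using a batch, and the depth of the game alone accounts for at most $H$ rounds. (II) In an upper bound, the values that guide a particle must be computed by other particles, and each batch waits for its slowest member. These delays multiply across levels of nesting.

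We answer the question for the self-consistent form of regularized improvement, in which both players apply the improvement operator at every node. We construct games that need exponentially many rounds in $\beta$, even when their depth is polynomial in $\beta$. We then introduce *Staged Particle Search* (SPS), which matches the exponent when batches are large. In the regime of Theorem 3, the largest attainable inverse temperature is
$$\beta=(2+o(1))\,(\ln M+\ln\ln N).$$
Thus doubling the number of rounds is worth as much as squaring the number of particles, to leading order. The opponent is the cause: the exponential number of rounds disappears in Markov decision processes (MDPs).

## 2 Background

### 2.1 Regularized policy improvement

A game is a finite tree of histories with depth at most $H$. Each nonterminal node $s$ has a sign $\sigma(s)$, which is $+1$ for Max, $-1$ for Min and $0$ for chance. Decision nodes have at most $A\ge2$ children. Chance nodes may have any number. We write $\pi_\theta(c\mid s)>0$ for the prior at decision nodes and for the transition law at chance nodes. A terminal node has a payoff $R\in[0,1]$.

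For a policy $\mu$ of both players, with trajectory $s_0,\dots,s_T$, the regularized payoff is
$$J_\beta(\mu)=\mathbb E^\mu\Big[R(s_T)-\frac1\beta\sum_{t<T}\sigma(s_t)\,\mathrm{KL}\big(\mu(\cdot\mid s_t)\,\|\,\pi_\theta(\cdot\mid s_t)\big)\Big].$$
Its minimax value $V_\beta$ equals $R$ at terminal nodes and is an average at chance nodes. At decision nodes,
$$V_\beta(s)=\frac{\sigma(s)}\beta\ln\sum_c\pi_\theta(c\mid s)e^{\sigma(s)\beta V_\beta(c)},\qquad \pi_\beta(c\mid s)\propto\pi_\theta(c\mid s)e^{\sigma(s)\beta V_\beta(c)}.$$
The equilibrium $\pi_\beta$ is a logit agent quantal response equilibrium [4] relative to the prior. It has the form used in [2, 3], with regularized values in place of running means. Knowing the children's values to within $1/\beta$ determines $\pi_\beta(\cdot\mid s)$ up to a constant factor.

### 2.2 Batch-parallel search

A *rollout* starts at a known node and follows $\pi_\theta$ to a terminal node. It reveals the visited nodes, their signs, the priors and children of the visited decision nodes, and the payoff. A *round* is a batch of at most $N$ rollouts whose starting nodes depend only on earlier rounds. Computation between rounds is not counted.

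Our lower bound allows stronger queries. The algorithm knows the tree and the prior. It may name any $N$ root-to-leaf paths per round, and it learns the exact value $V^{\pi_\theta}$ at every node on them. This includes an iteration of PMCTS with a perfect value network for the prior.

## 3 Staged Particle Search

We first describe a nested estimator, then explain why an opponent makes it expensive, and finally repair it. Parameter values are listed in Appendix A.

### 3.1 A simple nested particle search

The search has levels $k=0,1,\dots,K$, with inverse temperatures $0=b_0\le\dots\le b_K=\beta$. Level $k$ has a randomized estimator $\hat U_k(s)$ of $b_kV_{b_k}(s)$, and $\hat U_0\equiv0$.

A *$k$-walk* is a random trajectory. At each decision node $s_t$ it calls $\hat U_k$ afresh on every child, then records and samples from
$$\mu_t(c)\propto\pi_\theta(c\mid s_t)\,e^{\sigma(s_t)\hat U_k(c)}.\tag{1}$$
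At chance nodes, $\mu_t=\pi_\theta(\cdot\mid s_t)$. A $0$-walk is a rollout. Running a $k$-walk step by step is slow, so we sample from an earlier *base* level $k_0\le k$ and reweight.

**Draft and reweight:** Sample a $k_0$-walk, with recorded distributions $\nu_t$. Then compute (1) at all of its nodes in parallel, and put
$$L_t=\prod_{j<t}\frac{\mu_j(s_{j+1})}{\nu_j(s_{j+1})}.$$
This applies the retrospective reweighting of [3] to every step of a trajectory.

**Backpropagation:** Each draft from $s$ returns
$$G=L_T\,\mathbf 1\{L_T\le n\}\Big(b_{k+1}R(s_T)-\sum_{t<T}\sigma(s_t)\,\mathrm{KL}\big(\mu_t\,\|\,\pi_\theta(\cdot\mid s_t)\big)\Big),\tag{2}$$
where $n$ is a truncation threshold. The estimator $\hat U_{k+1}(s)$ averages $m$ independent copies of $G$ and clips the result to $[-1,\beta+1]$.

The simple search uses $k_0=0$ throughout and takes $O(\beta)$ rounds.

### 3.2 Enter the opponent

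The threshold $n$ must be exponential in the divergence between the target and the draft. A single player pays for divergence out of a bounded payoff, so the improved policy is within $\beta$ nats of the prior. With two players, the payments have opposite signs and can cancel. Equilibrium play can then be of order $e^{\beta/2}$ nats from the prior, and drafting from the prior needs doubly exponentially many particles.

### 3.3 Staging

SPS divides the levels into *stages*. A stage of integer length $\delta$ has $J=26\delta$ levels. Each of the first $24\delta$ raises $b$ by $\min\{1/24,\beta-b\}$, and the last $2\delta$ keep $b$ fixed. Every draft in a stage comes from the last level $k_0$ of the previous stage. The stage ends by building an exact sampler for walks at its own last level $k_1=k_0+J$.

**Exact sampling:** Repeat the following *phase* from the current node until it is terminal.

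1. Run $m$ independent copies of draft and reweight, with target level $k_1$.
2. In each copy, let $\zeta$ be the first $t$ with $L_t>n$, or $T$ if there is none. Accept the copy with probability $L_\zeta/(ne^{2B})$, where $B=\beta+2$.
3. Append the steps up to $\zeta$ of the lowest-indexed accepted copy, with their distributions $\mu_t$. If no copy is accepted, stay in place.

The first stage has length $\delta_0$, and all later stages have a constant length $\delta\le\delta_0$. Increasing $\delta_0$ trades rounds for particles. SPS outputs the value $\hat U_K(s)/\beta$ and a move sampled from (1) with $k=K$.

## 4 Theoretical Analysis

For a target accuracy $\varepsilon<1/2$, write $\Delta=(1-2\varepsilon)\beta$. The main case is $\varepsilon=1/\beta$, where $\Delta=\beta-2$.

**Theorem 1 (Rounds are necessary, informal).** *Let $\Delta\to\infty$, and suppose $H$ is superpolynomial in $\Delta+\ln N$ or at least $\Delta e^{\Delta/2}$. Estimating $V_\beta$ to within $\varepsilon$ in deterministic two-action games requires $M(\Delta+\ln N)\ge e^{(1/2-o(1))\Delta}$.*

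*Intuition.* The players take turns entering a secret key, and a wrong move can be punished in a side game. A batch can guess only about $\log_2N$ key bits at a time, and checking them requires solving side games of the same kind. The rounds multiply with each nesting, while the depths only add.

For example, with $H=\beta^7$, $\ln N\le\beta^3$ and $\varepsilon=1/\beta$, the formal bound gives $M\ge e^{(1/4-o(1))\beta}$. This is superpolynomial in the depth.

**Theorem 2 (Rounds that suffice, informal).** *Fix $\eta>0$ and suppose $\ln N\ge C_\eta\beta(\beta+\ln(AH))$. With probability at least $0.9$, SPS estimates $V_\beta$ to within $1/(2\beta)$ in*
$$O_\eta\Big(\beta+e^{(1/2+\eta)\beta}\,\frac{\ln(AH)}{\ln N}\Big)$$
*rounds. Its policy loses at most $1/\beta$ of regularized value against any opponent.*

*Intuition.* Raising the inverse temperature by $\delta$ moves play by $O(e^{\delta/2})$ nats. Waiting for the slowest of the resulting drafts multiplies the time by $O(\delta^2e^{\delta/2})$. For a large constant $\delta$, the factor $\delta^2$ is negligible.

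**Theorem 3 (The exchange rate, informal).** *For two-action games with $\varepsilon\ge1/\beta$, assume the conditions of Theorem 1, together with $\Delta(\Delta+\ln H)\ll\ln N\le e^{\Delta/2}$ and $\ln\ln H=o(\Delta)$. The optimal number of rounds satisfies $M\ln N=e^{(1/2+o(1))\Delta}$.*

These conditions hold, for example, when $\varepsilon=1/\beta$, $H=\beta^{\ln\beta}$ and $\ln N=\beta^3$. A batch of rollouts can be run as $H$ batches of one-step expansions. Hence, when $\ln H=o(\Delta)$, the same law holds for iterations that expand $N$ leaves each, as in [3].

**Theorem 4 (No opponent, informal).** *In MDPs, the guarantees of Theorem 2 hold with $O(\beta)$ rounds once $\ln N\ge C\beta^2(\beta+\ln(AH))$.*

*Intuition.* Without cancellation between players, a single stage drafted from the prior suffices.

Formal statements and proofs are in Appendices B and C.

## 5 Related Work

**Parallel search.** Virtual losses [5], virtual means [6] and PMCTS [3] are practical ways to fill a batch. Liu et al. [7] give necessary conditions for vanishing excess regret, and a regret bound for trees of depth two. For exact game-tree evaluation, Karp and Zhang [8] prove linear speedup with a number of processors polynomial in the height, and Broder et al. [9] study the limits of parallelism. These works do not bound the rounds needed for a given amount of regularized improvement.

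**Regularized planning.** Sparse sampling [10], SmoothCruiser [11] and multilevel Monte Carlo [12] bound the total number of simulator calls. For optimal stopping, Chen and Goldberg [13] show that the depth of nested simulation can be independent of the horizon. Our contribution is the number of rounds, and we make no optimality claim for the total number of rollouts.

**Borrowed tools.** Nested rollouts go back at least to [14], and the view of policy iteration as Newton's method to [15]. Khasminskii's lemma, the restarting argument and the test function $e^{|x|}-1-|x|$ are standard in the theory of BMO martingales and quadratic backward stochastic equations [16, 17]. Splitting the terminal payoff into small increments follows Tevzadze [18]. Drafting a sequence and verifying it in parallel is the idea of speculative decoding [19]. Disclosing hidden information on a schedule is a standard technique for parallel lower bounds [20, 21].

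## 6 Conclusions and Future Work

For large batches and the horizons covered by Theorem 3, regularized policy improvement against an opponent costs $M\ln N=e^{(1/2+o(1))\beta}$. The results are worst-case statements. SPS has very large constants and is not proposed as a practical method, and we do not show that PMCTS attains the bound. We leave open the trade-off for batches below the threshold of Theorem 2, and which properties of natural games make them easier to parallelize.

## A Symbols and Parameters

| Symbol | Meaning or value |
|---|---|
| $W_b$ | $bV_b$, with $W_0=0$ |
| $B$ | $\beta+2$ |
| $\Lambda$ | $\lceil5(\beta+\ln(AH))\rceil$ |
| $\tau$ | $e^{-2\Lambda}$, the sampling tolerance |
| $\delta$ | stage length, an integer in $[1,\lceil\beta\rceil]$ |
| $n$ | $\exp(28\Lambda e^{\delta/2})$ in a stage of length $\delta$ |
| $m$ | $\lceil n^3\rceil$ |
| $u_k(s)$ | the mean of (2) in the estimator $\hat U_k(s)$, with $u_0=0$ |

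The upper bounds assume $\beta\ge1$.

## B Formal Theoretical Analysis

### B.1 The lower bound

**Theorem 1 (formal).** *Let $0<\varepsilon<1/2$, $\Delta=(1-2\varepsilon)\beta\ge4$ and $H\ge6\Delta$. Put*
$$w=\lceil\log_2N+2\Delta\rceil,\qquad\gamma=\frac{\ln(4w)}{\ln(H/2\Delta)},$$
*and replace $\gamma$ by $0$ if $H\ge\Delta e^{\Delta/2}$. Suppose an $M$-round algorithm, using the stronger queries of Section 2.2, estimates the root value $V_\beta$ to within $\varepsilon$ with probability at least $2/3$. Suppose it does so on every deterministic two-action game with a uniform prior and depth at most $H$. Then*
$$M\ge\frac{e^{(1-\gamma)\Delta/2}}{12w}.$$
*The same bound holds for choosing a root move whose value is within $\varepsilon$ of the best.*

*Proof.* **The games.** We define games $\Gamma_j(x)$ of level $j$ and type $x\in\{0,1\}$. In $\Gamma_0(x)$, Max chooses a bit and then Min chooses a bit. The payoff is Max's bit if $x=1$ and Min's bit if $x=0$.

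For $j\ge1$, a copy of $\Gamma_j(x)$ has its own uniformly random key of $2\ell$ bits. Max and Min alternately make $2\ell$ binary *key moves*, with Max first. After each key move, the other player either continues or enters a fresh *side game* of level $j-1$. Side games have the following types.

- If all earlier key moves in this copy matched the key, a correct move by Max or a wrong move by Min is followed by type $1$.
- Every other side game has type $0$.

If nobody enters a side game, play ends in a copy of $\Gamma_0$. That copy has type $x$ if all key moves were correct, and type $0$ otherwise. We call the copy reached by the correct key the *secret end* of $\Gamma_j(x)$. A level-$0$ game is its own secret end.

The depth of $\Gamma_k$ is at most $4\ell k+2$, and its shape does not depend on any key. Both types of $\Gamma_0$ have prior mean $1/2$, so $V^{\pi_\theta}=1/2$ outside these copies. We may therefore assume that a query returns just the type of the $\Gamma_0$ in which it ends.

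**Values.** Let $a_j=\ln2+j\ln(2\ell+1)$. We claim
$$W_\beta(\Gamma_j(1))\ge\beta-a_j,\qquad W_\beta(\Gamma_j(0))\le a_j.\tag{3}$$
This is immediate for $j=0$. For the inductive step write $a=a_{j-1}$.

For type $1$, let $Y=e^{\beta-W_\beta}$. At a Min node, $Y$ is the average over the children. At a Max node, it is at most twice its value at either child. Let $Y_i$ be its value after $i$ correct pairs of key moves. Let Max play the key, and enter a side game exactly when Min errs. Then
$$Y_i\le2\cdot\tfrac12\Big(e^a+\tfrac12\big(2e^a+2Y_{i+1}\big)\Big)=2e^a+Y_{i+1}.$$

For type $0$, let $Z=e^{W_\beta}$ and exchange the players' roles. Then
$$Z_i\le\tfrac12\Big(2e^a+4\cdot\tfrac12\big(e^a+Z_{i+1}\big)\Big)=2e^a+Z_{i+1}.$$
In the respective cases, $Y_\ell\le2\le e^a$ and $Z_\ell\le2\le e^a$. Summing the recursions proves (3).

**Rounds.** Let the root game be $\Gamma_k(x)$ with $x$ uniform, and fix the algorithm's random seed. Suppose $q=\lfloor2\ell/w\rfloor\ge1$, and split each key into $q$ blocks of at least $w$ bits. Set $d_0=0$ and $d_j=q(d_{j-1}+1)$, so that $d_k\ge q^k$. Assume $M\le d_k$.

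Consider the following simulated run. If a level-$j$ copy is first entered by a query in round $f$, disclose its $i$th block at the end of round $f+i(d_{j-1}+1)-1$. Answer a query with $1$ if the blocks disclosed by the end of its round show that it reached the secret end of a non-root copy of type $1$. Otherwise answer $0$. This run is independent of $x$, and undisclosed blocks remain uniform given its history.

Call a query *lucky* if it follows the key of some copy through a whole block that was undisclosed when its round began. A query enters at most $k$ copies of positive level. So some query is lucky with probability at most $MNk2^{-w}$.

Suppose no query is lucky. We show that all simulated answers are true. An answer of $1$ is always true, so consider a query in round $r$ that reaches the secret end of a level-$j$ copy $\Gamma$. All blocks of $\Gamma$ were disclosed earlier, and hence $r\ge f(\Gamma)+d_j$. Since $M\le d_k$, the copy $\Gamma$ is not the root.

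If $\Gamma$ has type $1$, it is attached after a key move in some block $i+1$ of its parent $\Gamma'$, and all earlier key moves are correct. The first query to enter $\Gamma$ followed blocks $1,\dots,i$ of $\Gamma'$ without being lucky. Hence $f(\Gamma)\ge f(\Gamma')+i(d_j+1)$, and
$$r\ge f(\Gamma')+(i+1)(d_j+1)-1.$$
So block $i+1$ is disclosed by the end of round $r$, and the simulated answer is $1$, as required.

The real and simulated runs therefore agree unless some query is lucky. If $MNk2^{-w}\le1/4$, the algorithm identifies $x$ with probability at most $\frac12+\frac18<\frac23$.

**Parameters.** Put $X=e^{\Delta/2}/3$, $h=H/(2\Delta)\ge3$ and
$$k=\lceil\ln X/\ln h\rceil\le\Delta/2+1,\qquad\ell=\lfloor(X^{1/k}-1)/2\rfloor.$$
The depth is at most $2kh\le H-1$. Also $a_k\le\ln(2X)<\Delta/2$. By (3), the root value exceeds $\frac12+\varepsilon$ for $x=1$ and is below $\frac12-\varepsilon$ for $x=0$. An accurate estimate thus identifies $x$. So does an $\varepsilon$-optimal choice by Max between this game and a terminal payoff of $1/2$.

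We claim that $M\ge X/(4w)^k$. This is trivial if $M>X$, or if $X^{1/k}<4w$ because $M\ge1$. Otherwise $MNk2^{-w}\le1/4$ and $q\ge X^{1/k}/(2w)$, so $M>d_k\ge q^k$ proves the claim.

Finally, $k-1\le\Delta/(2\ln h)$, and $k=1$ when $H\ge\Delta e^{\Delta/2}$. In both cases $(4w)^{k-1}\le e^{\gamma\Delta/2}$. ∎

### B.2 Residuals and policy evaluation

For a function $u$ on nodes, let $\pi_u(c\mid s)\propto\pi_\theta(c\mid s)e^{\sigma(s)u(c)}$. Write $\mathbb P^u_s$ and $\mathbb E^u_s$ for its trajectories from $s$. Let $\mathcal Tu(s)$ be $\sigma\ln\sum_c\pi_\theta(c\mid s)e^{\sigma u(c)}$ at decision nodes and $\sum_c\pi_\theta(c\mid s)u(c)$ at chance nodes. The operator $\mathcal T$ is monotone and commutes with adding constants. Hence $0\le W_{b'}-W_b\le b'-b$ for $b'\ge b$.

The *residual* $\rho_{b,u}$ is $\mathcal Tu-u$ at nonterminal nodes and $bR-u$ at terminal nodes. Define
$$\lambda_b(u)=\max_s\mathbb E^u_s\sum_{t\le T}|\rho_{b,u}(s_t)|,\qquad\mathcal N_bu(s)=u(s)+\mathbb E^u_s\sum_{t\le T}\rho_{b,u}(s_t).$$

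For any policy $\mu$ and nonterminal node,
$$\mathbb E_\mu u(c)-\sigma\,\mathrm{KL}(\mu\|\pi_\theta)=\mathcal Tu(s)-\sigma\,\mathrm{KL}(\mu\|\pi_u).$$
Summing along a trajectory gives
$$\mathbb E^\mu_s\Big[bR-\sum_t\sigma\,\mathrm{KL}(\mu\|\pi_\theta)\Big]=u(s)+\mathbb E^\mu_s\Big[\sum_t\rho_{b,u}-\sum_t\sigma\,\mathrm{KL}(\mu\|\pi_u)\Big].\tag{4}$$
In particular, $\mathcal N_bu$ is the regularized value of $\pi_u$, scaled by $b$.

**Lemma 1.** *Let $\varphi\ge0$ and $S=\sum_t\varphi(s_t)$, and suppose $\mathbb E^u_sS\le\alpha$ for all $s$. Then $\mathbb E^u_sS^j\le j!\,\alpha^j$. For any trajectory law $\mathbb Q$ from $s$, with $\mathcal K=\mathrm{KL}(\mathbb Q\|\mathbb P^u_s)$,*
$$\mathbb E_{\mathbb Q}S\le2\alpha(\mathcal K+\ln2),\qquad\mathbb E_{\mathbb Q}S\le\mathcal K+\ln\tfrac1{1-\alpha}\quad\text{if }\alpha<1.$$

*Proof.* Let $S_t$ be the part of the sum from time $t$ on. Then $S^j\le j\sum_t\varphi(s_t)S_t^{j-1}$. Conditioning on $s_t$ and inducting on $j$ gives the moment bound. Hence $\mathbb E^u_se^{yS}\le1/(1-y\alpha)$ for $0\le y\alpha<1$. Apply the entropy inequality $y\,\mathbb E_{\mathbb Q}S\le\mathcal K+\ln\mathbb E^u_se^{yS}$ with $y=1/(2\alpha)$ and with $y=1$. The case $\alpha=0$ is trivial. ∎

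**Lemma 2.** *Suppose $\lambda_b(u)\le1/8$. Then $|u-W_b|\le1/7$. If a player's policy has divergence at most $\xi$ from $\pi_u$ at each of their nodes, it loses at most $2/7+2H\xi$ relative to $W_b$ against any opponent.*

*Proof.* Let $\mathcal K_+$ and $\mathcal K_-$ be the expected total divergences of Max and Min from $\pi_u$. By Lemma 1, the expected sum of absolute residuals is at most $\mathcal K_++\mathcal K_-+1/7$. So the right side of (4) lies between
$$u(s)-\tfrac17-2\mathcal K_+\quad\text{and}\quad u(s)+\tfrac17+2\mathcal K_-.$$
Letting either player follow $\pi_u$ bounds the minimax value $W_b$. The second claim follows from the same two bounds. ∎

**Lemma 3.** *If $\lambda_b(u)\le\alpha\le1/8$, then $\lambda_b(\mathcal N_bu)\le4\alpha^2$.*

*Proof.* Write $\rho=\rho_{b,u}$, $u'=\mathcal N_bu$ and $D=u'-u$. Then $|D|\le\alpha$, and $D(s)=\rho(s)+\mathbb E_{\pi_u}D(c)$ at nonterminal nodes. Let $\varphi(s)=\mathrm{Var}_{\pi_u}D(c)$ there, and $\varphi=0$ at terminal nodes.

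The residual of $u'$ vanishes at terminal and chance nodes. At a decision node it equals $\sigma\ln\mathbb E_{\pi_u}e^Z$, where $Z=\sigma(D(c)-\mathbb E_{\pi_u}D(c))$ has mean zero and $|Z|\le1/4$. Therefore
$$|\rho_{b,u'}|\le\varphi,\qquad\mathrm{KL}(\pi_{u'}\|\pi_u)\le\mathbb E_{\pi_u}\big[Z(e^Z-1)\big]\le2\varphi.$$

Under $\mathbb P^u_s$, the process $\sum_{j<t}\rho(s_j)+D(s_t)$ is a martingale ending at $\sum_{j\le T}\rho(s_j)$. Its conditional variances are $\varphi(s_t)$. By Lemma 1,
$$\mathbb E^u_s\sum_t\varphi\le\mathbb E^u_s\Big(\sum_t|\rho|\Big)^2\le2\alpha^2.$$
A second use of Lemma 1 shows that $y=\mathbb E^{u'}_s\sum_t\varphi$ satisfies $y\le4\alpha^2(2y+\ln2)$. Since $8\alpha^2\le1/8$, this gives $y\le4\alpha^2$. ∎

### B.3 How far play moves in one stage

The next lemma is the source of the exponent $1/2$ in the upper bound.

**Lemma 4.** *Let $b\le b'\le b+\delta$, $\lambda_b(u)\le e^{-\delta/2}/8$ and $\lambda_{b'}(v)\le1/8$. Put $L^*_t=\prod_{j<t}\pi_v(s_{j+1}\mid s_j)/\pi_u(s_{j+1}\mid s_j)$. For every node $s$ and integer $j\ge1$,*
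$$\mathrm{KL}(\mathbb P^v_s\|\mathbb P^u_s)\le3e^{\delta/2},\qquad\mathbb P^v_s\Big(\max_t\ln L^*_t>9je^{\delta/2}\Big)\le2^{-j}.$$

*Proof.* Let $d=v-u-\delta/2$ and $\tilde d=\mathcal Tv-\mathcal Tu-\delta/2$. By Lemma 2, both are bounded in absolute value by $g=\delta/2+2/7$. Also $|d-\tilde d|\le|\rho_{b,u}|+|\rho_{b',v}|$ at nonterminal nodes.

At a decision node, $\pi_v(c\mid s)/\pi_u(c\mid s)=e^{\sigma(d(c)-\tilde d(s))}$. Hence
$$\mathbb E_{\pi_v}e^{-\sigma d(c)}=e^{-\sigma\tilde d(s)},\qquad\mathrm{KL}(\pi_v\|\pi_u)=\sigma\big(\mathbb E_{\pi_v}d(c)-\tilde d(s)\big).$$

Let $f(x)=e^{|x|}-1-|x|$, so that $f''=1+|f'|$. The function $f(x)-\sigma x$ is convex in the variable $y=e^{-\sigma x}$, because its second derivative in $y$ is $(f''+\sigma f'-1)/y^2\ge0$. Jensen's inequality gives
$$\mathbb E_{\pi_v}f(d(c))\ge f(\tilde d(s))+\mathrm{KL}(\pi_v\|\pi_u).$$
This also holds at chance nodes, by convexity of $f$.

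On $[-g,g]$ we have $0\le f\le e^g$ and $|f'|\le e^g$. Write $\mathcal K=\mathrm{KL}(\mathbb P^v_s\|\mathbb P^u_s)$. Summing along a trajectory and applying Lemma 1 to $|\rho_{b,u}|$ yields
$$\mathcal K\le e^g\Big(1+\tfrac18+2\lambda_b(u)(\mathcal K+\ln2)\Big).$$
Since $e^{2/7}<4/3$, we have $2\lambda_b(u)e^g\le1/3$. It follows that $\mathcal K\le3e^{\delta/2}$.

For the tail, let $E$ be the event that $\ln L_t^*>y$ for some $t$. Then $\mathbb P^u_s(E)\le e^{-y}\mathbb P^v_s(E)$. Data processing gives $\mathcal K\ge y\,\mathbb P^v_s(E)-1$. So $\mathbb P^v_s(E)\le1/2$ for $y=6e^{\delta/2}+2$, from every starting node.

One step raises $\ln L^*$ by at most $2g\le\delta+1$. Restart the argument whenever $\ln L^*$ has gained more than $y$. Each restart gains at most $y+\delta+1\le9e^{\delta/2}$, and $j$ restarts occur with probability at most $2^{-j}$. ∎

### B.4 Correctness of a stage

Call level $k$ *accurate* if $\lambda_{b_k}(u_k)\le5/64$ and $\mathbb P(|\hat U_k(s)-u_k(s)|>\tau)\le\tau$ for every $s$.

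**Lemma 5.** *Consider a stage of length $\delta$. Suppose its base level $k_0$ is accurate, has an exact walk sampler, and satisfies $\lambda_{b_{k_0}}(u_{k_0})\le e^{-\delta/2}/8$. Then every level of the stage is accurate, and its last level satisfies the same three conditions. Each phase of the new sampler reaches a terminal node with probability at least $1-e^{-\Lambda}/4$.*

*Proof.* Suppose level $k$ is accurate, and write $u=u_{k_0}$ and $v=u_k$.

**Change of measure.** Consider sequences $(s_t,\nu_t,\mu_t)$ in which, at each node, $\nu_t$ and $\mu_t$ are generated by independent calls to $\hat U_{k_0}$ and $\hat U_k$. Let $\mathbb D$ be their law when the steps follow $\nu_t$, and $\mathbb T$ their law when the steps follow $\mu_t$. Draft and reweight samples from $\mathbb D$. Moreover, $L_t$ is the density of $\mathbb T$ with respect to $\mathbb D$ on the first $t$ steps.

At a given node, all the estimates are within $\tau$ of their targets except with probability $2A\tau$. In that case $|\ln(\mu_t/\pi_v)|$ and $|\ln(\nu_t/\pi_u)|$ are at most $2\tau$. We can therefore couple $\mathbb T$ with $\mathbb P^v_s$ so that, except with probability $3AH\tau$, the trajectories agree and these bounds hold throughout.

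On that event, $\ln L_t\le\ln L_t^*+1$. Lemma 4 with $j=3\Lambda$ gives
$$\mathbb T\big(\max_tL_t>n\big)\le3AH\tau+2^{-3\Lambda}\le4AH\tau.\tag{5}$$

**Bias and sampling error.** Because of clipping, each divergence in (2) is at most $B$. So the bracket in (2) is at most $2HB$ in absolute value. On the coupling event, replacing $\mu_t$ by $\pi_v$ changes each divergence by at most $2\tau(1+B)\le3B\tau$. The coupling fails or truncation occurs with probability at most $4AH\tau$. By (4),
$$\|u_{k+1}-\mathcal N_{b_{k+1}}v\|_\infty\le3BH\tau+16ABH^2\tau\le z:=20ABH^2\tau.$$
The choice of $\Lambda$ ensures $zH\le e^{-\beta}/2200$.

A perturbation of size $z$ changes each residual by at most $2z$, and each transition probability by a factor of at most $e^{2z}$. Suppose $\lambda_{b_{k+1}}(v)\le\alpha$ with $e^{-\beta}/22\le\alpha\le1/8$. Lemma 3 then gives
$$\lambda_{b_{k+1}}(u_{k+1})\le e^{2zH}\big(4\alpha^2+4zH\big)\le\tfrac58\alpha.\tag{6}$$

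Raising $b$ by $1/24$ raises $\lambda$ by at most $1/24$, and $5/64+1/24\le1/8$. So (6) with $\alpha=1/8$ maintains the residual bound for an accurate level. Applying (6) through the last $2\delta$ levels gives the bound $\frac18(\frac58)^{2\delta}\le e^{-\delta/2}/8$. The values of $\alpha$ used are at least $e^{-\delta}/8\ge e^{-\beta}/22$.

Since $|G|\le2nHB$ and $m\ge(2nHB)^2/\tau^3$, Chebyshev's inequality gives the required sampling error. By Lemma 2, $u_{k+1}$ lies in the clipping interval, so clipping does not increase the error. Thus level $k+1$ is accurate.

**The sampler.** Take $k=k_1$. Each one-step ratio is at most $e^{2B}$, so $L_\zeta\le ne^{2B}$. Since $\zeta$ is a bounded stopping time, a draft is accepted with probability exactly $1/(ne^{2B})$. An accepted draft has the law $\mathbb T$ stopped at $\zeta$. By the Markov property, the concatenated segments form an exact $k_1$-walk, including its recorded distributions.

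No draft is accepted with probability at most $\exp(-m/(ne^{2B}))\le\tau$. By (5), a phase fails to finish with probability at most $5AH\tau\le e^{-\Lambda}/4$. ∎

Level $0$ satisfies the hypotheses, since $\lambda_0(0)=0$. Stage lengths do not increase, so Lemma 5 applies to every stage.

## C Worst-Case Complexity Analysis

### C.1 Waiting for a batch

For a random number of rounds $X$, write $X\preceq r$ if $\mathbb Ee^{\Lambda X/r}\le e^\Lambda$. This implies $\mathbb P(X>2r)\le e^{-\Lambda}$.

**Lemma 6.** *Suppose each routine below takes time $\preceq r$, conditionally on everything before it starts.*

1. *Running $q$ routines in parallel takes time $\preceq(1+\ln q/\Lambda)\,r$.*
2. *Running $j$ routines consecutively takes time $\preceq jr$.*
3. *Repeating a routine until it succeeds takes time $\preceq2r$, if each conditional failure probability is at most $e^{-\Lambda}/4$.*

*Proof.* By Jensen's inequality, $\mathbb Ee^{\Lambda X/r}\le e^{c\Lambda}$ with $c\ge1$ implies $X\preceq cr$. The exponential moment is at most $qe^\Lambda$ in the first case and $e^{j\Lambda}$ in the second.

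For the third, let $Y=e^{\Lambda X/(2r)}$ for one attempt. Then $\mathbb EY\le e^{\Lambda/2}$, and Cauchy–Schwarz gives $\mathbb E[Y\mathbf 1_{\text{fail}}]\le1/2$. Summing over the number of failures bounds the total exponential moment by $2e^{\Lambda/2}\le e^\Lambda$. ∎

**Lemma 7.** *Suppose the base estimator and base sampler of a stage each take time $\preceq r$ and at most $Q$ rollouts in expectation, from any node. Then the stage's last estimator and its sampler satisfy these bounds with*
$$r'=C_1\delta^2e^{\delta/2}\,r,\qquad Q'=\exp\big(C_1\Lambda\delta e^{\delta/2}\big)\,Q,$$
*where $C_1$ is an absolute constant. For the first stage, $r'=2(J+2)$ suffices.*

*Proof.* An estimator call, or a phase, first draws $m$ base walks. It then makes at most $mAH$ calls to the next estimator down. Unroll this recursion until only base routines remain, and run all calls at the same recursion depth together. This gives at most $J+2$ consecutive batches, each with at most $(mAH)^{J+1}$ base calls.

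By Lemmas 5 and 6, we may take
$$r'=2(J+2)\Big(1+\frac{(J+1)\ln(mAH)}\Lambda\Big)r.$$
The expected number of phases is at most $2$, so we may take $Q'=2(J+2)(mAH)^{J+1}Q$. Now use $J=26\delta$ and $\ln(mAH)=O(\Lambda e^{\delta/2})$. In the first stage, every batch takes at most one round. ∎

### C.2 The upper bound

**Theorem 2 (formal).** *For every $\eta>0$ there is $C_\eta$ with the following property. Let $\beta\ge1$ and $\ln N\ge C_\eta\beta(\beta+\ln(AH))$. With suitable stage lengths and probability at least $0.9$, SPS uses at most $N$ rollouts in total and at most*
$$C_\eta\Big(\beta+e^{(1/2+\eta)\beta}\frac{\ln(AH)}{\ln N}\Big)$$
*rounds, and its estimate is within $1/(2\beta)$ of $V_\beta$. Let $\bar\pi$ be the policy obtained by running SPS to completion afresh at each decision node. Either player, following $\bar\pi$, loses at most $1/\beta$ in $J_\beta$ relative to $V_\beta$ against any opponent.*

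*Proof.* **Accuracy.** By Lemmas 2 and 5, $|\hat U_K-W_\beta|\le\tau+1/7\le1/2$ except with probability $\tau$. By convexity,
$$\mathrm{KL}(\bar\pi\|\pi_{u_K})\le2\tau+2AB\tau\le\frac1{10H}$$
at every decision node. Lemma 2 bounds the loss by $(2/7+1/5)/\beta\le1/\beta$.

**Cost.** Fix an integer $\delta$ with $C_1\delta^2\le e^{\eta\delta/2}$. Below, $c_\eta$ denotes constants that depend only on $\eta$. If $\lceil\beta\rceil\le\delta$, one stage of length $\lceil\beta\rceil$ proves the claim.

Otherwise, take a first stage of integer length $\delta_0\in[\delta,\lceil\beta\rceil]$, followed by $\lceil(\beta-\delta_0)/\delta\rceil$ stages of length $\delta$. The output needs at most $A+1$ parallel calls to $\hat U_K$. Lemmas 6 and 7 bound their time and expected rollouts by
$$r\le c_\eta\,\beta\,e^{(1+\eta)(\beta-\delta_0)/2},\qquad\ln Q\le c_\eta\,\Lambda\beta\,e^{\delta_0/2}.$$

Choose the largest $\delta_0$ for which the second bound is at most $\ln(N/20)$. The hypothesis on $N$ ensures that $\delta_0=\delta$ qualifies. If $\delta_0=\lceil\beta\rceil$, then $r\le c_\eta\beta$. Otherwise maximality gives $e^{-\delta_0/2}\le c_\eta\Lambda\beta/\ln N$, and so
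$$r\le c_\eta\,\beta^2\Lambda\,\frac{e^{(1+\eta)\beta/2}}{\ln N}\le c_\eta\,e^{(1/2+\eta)\beta}\frac{\ln(AH)}{\ln N}.$$
By Markov's inequality, the rollouts exceed $N$ with probability at most $1/20$. The rounds exceed $2r$ with probability at most $e^{-\Lambda}$. Finally, $1/20+e^{-\Lambda}+\tau<0.1$. ∎

### C.3 The exchange rate

**Theorem 3 (formal).** *Let $M^*$ be the least number of rounds in which $V_\beta$ can be estimated to within $\varepsilon$, with probability at least $2/3$, on all two-action games of depth at most $H$. Consider a sequence of parameters with $1/\beta\le\varepsilon<1/2$ and $\Delta=(1-2\varepsilon)\beta\to\infty$, such that:*

1. *$\ln N/(\Delta(\Delta+\ln H))\to\infty$ and $\ln N=O(e^{\Delta/2})$;*
2. *$\ln\ln H=o(\Delta)$;*
3. *$\ln H/\ln\ln N\to\infty$, or $H\ge\Delta e^{\Delta/2}$.*

*Then $M^*\ln N=e^{(1/2+o(1))\Delta}$.*

*Proof.* In Theorem 1, condition 1 gives $w=O(\ln N)$ and eventually $\Delta\le\ln N$. Condition 3 then gives $\gamma\to0$. This proves the lower bound.

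For the upper bound, run SPS at inverse temperature $b=\Delta+1\le\beta$, and stop it if it exceeds its budget. We have $0\le W_\beta-W_b\le\beta-b=2\varepsilon\beta-1$. So, with probability at least $0.9$, the estimate
$$\frac1\beta\Big(\hat U_K+\frac{\beta-b}2\Big)$$
is within $\varepsilon$ of $V_\beta$. For each fixed $\eta$, condition 1 eventually implies the hypothesis of Theorem 2. Therefore
$$M^*\ln N\le C_\eta\big(b\ln N+e^{(1/2+\eta)b}\ln(2H)\big)\le e^{(1/2+\eta+o(1))\Delta},$$
by conditions 1 and 2. Let $\eta\to0$. ∎

### C.4 Without an opponent

**Theorem 4 (formal).** *There is an absolute constant $C$ with the following property. Suppose the game has no Min nodes, $\beta\ge1$ and $\ln N\ge C\beta^2(\beta+\ln(AH))$. Then the guarantees of Theorem 2 hold with at most $C\beta$ rounds.*

*Proof.* Use one stage of length $\lceil\beta\rceil$, with base function $u=0$ and the smaller threshold $n=e^{25\beta\Lambda}$. Only the use of Lemma 4 in (5) needs to be replaced.

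Let $b\le\beta$ and $\lambda_b(v)\le1/8$. With no Min nodes, (4) applied with $\mu=\pi_v$ and the function $v$ gives
$$\mathrm{KL}(\mathbb P^v_s\|\mathbb P^0_s)=\mathbb E^v_s[bR]-v(s)-\mathbb E^v_s\sum_t\rho_{b,v}\le\beta+1.$$
One step changes $\ln L^*$ by at most $\beta+1$. The restarting argument of Lemma 4, with $y=2(\beta+2)$, gives
$$\mathbb P^v_s\big(\max_t\ln L^*_t>8j\beta\big)\le2^{-j}.$$
Taking $j=3\Lambda$ proves (5) for the new threshold, and the rest of Lemma 5 is unchanged.

The estimator runs in $O(J)=O(\beta)$ rounds. The logarithm of its number of rollouts is $O(J\ln(mAH))=O(\beta^2\Lambda)$. ∎
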